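\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, hyperref, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\Med}{\mathrm{Med}}
\newcommand{\conv}{\mathrm{conv}}
\newcommand{\card}{\mathrm{card}}

\begin{document}

\title{Limits of Fourier small ball estimates for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $G$ be a standard Gaussian vector in $\R^n$, and consider random vectors $X$ whose characteristic function is bounded in modulus by that of $G$. For every $0<p<1$ we construct such a vector and a $p$-norm for which the median of $\|G\|$ exceeds the median of $\|X\|$ by a factor of at least $c_p\,n^{\min\{1/2,\,1/p-1\}}$ (divided by $\log^2(en)$ when $p=2/3$). The construction also shows that, for suitable $p$-norms, every Esseen type inequality loses a factor exponential in $n$, whatever weight it uses. We then prove that the above power of $n$ is optimal for every $p$.
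\end{abstract}

\maketitle

\section{Introduction}

Fix a quasi-norm $\|\cdot\|$ on $\R^n$. Write $K$ for its unit ball and $C_K$ for the least constant in the inequality $\|x+y\|\le C_K(\|x\|+\|y\|)$. A standard way to bound the small ball probability $\p(\|X\|\le t)$ of a random vector $X$ is to bound the modulus of its characteristic function $\phi_X(\xi)=\E e^{i\langle \xi,X\rangle}$. We ask how much is necessarily lost in this step.

\smallskip

For the Euclidean norm the method goes back to Esseen \cite{Ess66}, and it underlies the Littlewood-Offord estimates of \cite{Hal77, FS07, RV09}. Friedland, Giladi and Gu\'edon, building on \cite{FG11}, extended it to all quasi-norms.

\begin{thm}[{\cite[(1.4)]{FGG14}}] \label{thm fgg}
For every random vector $X$ in $\R^n$ and every $t>0$,
\begin{align} \label{esseen}
\p\big(\|X\|\le t\big) \le \frac{|K|}{\gamma_n(K)}\left(\frac{C_Kt}{\pi}\right)^n\int_{\R^n}\big|\phi_X(\xi)\big|e^{-t^2|\xi|_2^2/2}\,d\xi.
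\end{align}
\end{thm}

Both main theorems of \cite{FGG14} are deduced from \eqref{esseen}, as are the inverse theorems of \cite{FGG15}, and they inherit its exponential dependence on $n$. One may hope to do better with a weight that is adapted to $K$. An optimization of this kind is proposed in \cite[Remark 2.4]{FGG15}.

\smallskip

All weights can be tested at once. Let $G$ be a standard Gaussian vector in $\R^n$, and suppose that
\begin{align} \label{decay}
\big|\phi_X(\xi)\big| \le \phi_G(\xi) = e^{-|\xi|_2^2/2}, \qquad \xi\in\R^n.
\end{align}
Then any inequality of the type \eqref{esseen} gives a bound for $G$ which is no better than its bound for $X$. So if $\|X\|$ is typically much smaller than $\|G\|$, no such inequality is accurate, even for Gaussian vectors. Condition \eqref{decay} is a strong smoothness assumption. It implies that $X$ has a real analytic density, each of whose $L_2$ Sobolev norms is at most that of the Gaussian density.

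\smallskip

Comparison with a Gaussian vector has been studied extensively for norms. Talagrand's majorizing measure theorem \cite{Tal87} gives $\E\|X\|\le C\,\E\|G\|$ for $1$-subgaussian $X$; see \cite{Liu25, vH25} for a new proof and extensions. In the opposite direction, Pathak and Zhivotovskiy \cite{PZ26} prove the majorizing measure lower bound when the relative entropy between translates of $X$ grows at most quadratically. Our example does not satisfy a dimension-free hypothesis of that kind, as its law is far in total variation from some of its very short translates.

\smallskip

We work with $p$-norms, $0<p\le1$, that is, quasi-norms for which $\|x+y\|^p\le\|x\|^p+\|y\|^p$. A $p$-norm has $C_K\le 2^{1/p-1}$. By the Aoki-Rolewicz theorem \cite{KPR84}, a quasi-norm with $C_K\le 2^{1/p-1}$ is equivalent to a $p$-norm, with a constant depending only on $p$. Define
\begin{align*}
L_p(n) = \sup \frac{\Med\|G\|}{\Med\|X\|},
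\end{align*}
where the supremum is over all $p$-norms on $\R^n$ and all $X$ satisfying \eqref{decay}. We prove that, up to constants depending only on $p$,
\begin{align} \label{headline}
L_p(n) \asymp
\begin{cases}
\sqrt n & 0<p<2/3, \\
n^{1/p-1} & 2/3<p\le 1,
\end{cases}
\end{align}
and that $c\sqrt n/\log^2(en)\le L_{2/3}(n)\le C\sqrt n$. Thus the loss in the radius is bounded for norms, and is a power of the dimension for every $p<1$.

\smallskip

The lower bound is our main result, and is proved in Section \ref{sec lower}, Theorem \ref{thm example}. It has the following consequence (Corollary \ref{cor esseen}). For fixed $p<1$ and $\lambda\ge1$ and for large $n$, there is a $p$-norm for which $\p(\|G\|\le\lambda)$ is exponentially small in $n$, while no inequality of the type \eqref{esseen} can show that $\p(\|G\|\le1)<9/10$. The upper bound in \eqref{headline} is proved in Section \ref{sec upper}, Theorem \ref{thm upper}.

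\smallskip

\noindent{\bf Notation.} The letters $C,c$ stand for positive absolute constants, and $C_p,c_p$ for positive constants depending only on $p$. Their values may change from line to line. We write $|x|_q$ for the $\ell_q$ quasi-norm, $B_2^n$ for the Euclidean unit ball, $|K|$ for volume, $\gamma_n$ for the law of $G$, and $\Med$ for the smallest median. The least number of translates of $B$ that cover $A$ is $N(A,B)$. A set $L$ is $p$-convex if $\alpha x+\beta y\in L$ whenever $x,y\in L$ and $|\alpha|^p+|\beta|^p\le1$. Linear images and Minkowski sums of $p$-convex sets are $p$-convex, and a compact $p$-convex set which spans $\R^n$ is the unit ball of a $p$-norm.

\section{A lower bound for Fourier type estimates} \label{sec lower}

Throughout this section $0<p<1$ and $a=1/p-1$. For $r\ge1$ put
\begin{align*}
\Lambda_p(r)=
\begin{cases}
\sqrt r & p<2/3,\\
\sqrt r/\log^2(er) & p=2/3,\\
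r^{1/p-1} & p>2/3.
\end{cases}
\end{align*}
In all cases $\Lambda_p(r)\le\sqrt r$.

\subsection{Concentrated vectors with Gaussian Fourier decay}

\begin{thm} \label{thm example}
Let $0<p<1$ and let $1\le k\le n$ be integers. There exist a $p$-norm $\|\cdot\|$ on $\R^n$ and a random vector $X$ satisfying \eqref{decay} such that
\begin{align*}
\p\big(\|X\|\le1\big)\ge \frac9{10},
\end{align*}
while for all $s>0$ and $x\in\R^n$,
\begin{align} \label{gauss small}
\p\big(\|G-x\|\le s\,\Lambda_p(n/k)\big)\le (C_ps)^k.
\end{align}
In particular, $L_p(n)\ge c_p\Lambda_p(n)$.
\end{thm}

The unit ball will have a very small section by a $k$-dimensional subspace, which forces \eqref{gauss small}. The remaining coordinates of $X$ will carry labels which nearly determine the first $k$ coordinates, but do so in a way that no single character detects. The geometry is reminiscent of the quasi-Banach spaces of Kalton, Ribe and Roberts, which contain a line annihilated by every continuous functional; see \cite{KPR84}. The following lemma supplies the labels for one range of frequencies.

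\begin{lem} \label{lem block}
Let $k,d\ge1$ be integers, $\ell\ge k$, $\sigma>0$ and $0<\eta<1$. Let $U$ be a random vector in $\R^k$ with $\E|U|_2^2\le\sigma^2$. Then there exist a random vector $Y$ in $\R^k\times\R^d$ and a compact $p$-convex set $L\subseteq\R^k\times\R^d$ such that
\begin{enumerate}
\item[(i)] $|\phi_Y(\xi,\theta)|\le|\phi_U(\xi)|+e^{-\ell}$ whenever $|\xi|_2\le\ell/\sigma$ and $\theta\in\R^d$;
\item[(ii)] $\p(Y\notin L)\le\eta$;
\item[(iii)] if $(u,0)\in L$, then $|u|_2\le C_p\,\sigma\,\eta^{-1/2}(\ell/d)^{a}$.
\end{enumerate}
\end{lem}

The labels are integer vectors all of whose linear dependencies are spread out. This is the null space property of expander matrices, known from sparse recovery \cite{BGIKS08}. We include a proof with the parameters we need.

\begin{prp} \label{prop expander}
Let $m,d\ge1$ be integers and let $\ell\ge1$ satisfy $m\le de^{\ell}$. There exist $v_1,\dots,v_m\in\Z^d$ with $|v_j|_1\le16\ell$ such that, for all $\lambda\in\R^m$,
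\begin{align} \label{nsp}
\sum_{j=1}^m\lambda_jv_j=0 \quad\Longrightarrow\quad |\lambda|_1\le C_p(\ell/d)^a|\lambda|_p.
\end{align}
\end{prp}

\begin{proof}
Put $D=8\lceil\ell\rceil$ and $q=\lfloor d/(AD)\rfloor$, where $A$ is a large absolute constant. If $q=0$, then $\ell/d\ge 1/(16A)$. In this case \eqref{nsp} follows from $|\lambda|_1\le|\lambda|_p$, and we may take $v_j=0$. So assume that $q\ge1$.

Choose $\omega(j,h)$, for $j\le m$ and $h\le D$, independently and uniformly in $\{1,\dots,d\}$. For $S\subseteq\{1,\dots,m\}$, let $\Gamma(S)=\{\omega(j,h): j\in S,\ h\le D\}$. Suppose that $\card(S)=s\le q$, and reveal these $sD$ values one at a time. Each repeats an earlier value with conditional probability at most $sD/d$. Hence, with $y=16sD/d\le16/A$,
\begin{align*}
\p\Big(\card\,\Gamma(S)<\tfrac34sD\Big)\le 2^{sD}(sD/d)^{sD/4}=y^{sD/4}.
\end{align*}
There are at most $(em/s)^s\le(16De^{\ell+1}/y)^s$ sets of cardinality $s$. Since $D/4-1\ge\lceil\ell\rceil$, we have $16De^{\ell+1}y^{D/4-1}\le1/3$ if $A$ is large enough. As $\sum_{s\ge1}3^{-s}<1$, we can fix $\omega$ so that
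\begin{align*}
\card\,\Gamma(S)\ge\tfrac34D\,\card(S)\qquad\text{whenever }\card(S)\le q.
\end{align*}
Let $v_j=\sum_{h\le D}e_{\omega(j,h)}$, where $e_1,\dots,e_d$ is the standard basis. Then $|v_j|_1=D\le16\ell$.

Suppose that $\sum_j\lambda_jv_j=0$, and let $S$ consist of the indices of the $\min\{q,m\}$ largest $|\lambda_j|$. By Hall's theorem there are disjoint sets $P_j\subseteq\Gamma(\{j\})$, $j\in S$, each of cardinality $3D/4$. The coordinates of $v_j$ in $P_j$ are at least $1$, and its other coordinates add up to at most $D/4$. Summing over the coordinates in $\bigcup_{j\in S}P_j$ gives the first inequality in
\begin{align*}
\Big(\frac{3D}4-\frac D4\Big)\sum_{j\in S}|\lambda_j|\le\Big|\sum_{j\in S}\lambda_jv_j\Big|_1=\Big|\sum_{j\notin S}\lambda_jv_j\Big|_1\le D\sum_{j\notin S}|\lambda_j|.
\end{align*}
For $j\notin S$ we have $|\lambda_j|\le q^{-1/p}|\lambda|_p$. Therefore,
\begin{align*}
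|\lambda|_1\le3\sum_{j\notin S}|\lambda_j|\le3\big(q^{-1/p}|\lambda|_p\big)^{1-p}|\lambda|_p^p=3q^{-a}|\lambda|_p.
\end{align*}
Since $q\ge d/(32A\ell)$, this proves \eqref{nsp}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem block}]
Let $m=\lfloor de^{A\ell}\rfloor$, where $A\geq 3$ is an absolute constant to be chosen. Take $v_1,\dots,v_m$ from Proposition \ref{prop expander}, applied with $A\ell$ in place of $\ell$. Let $u_1,\dots,u_m$ be independent copies of $U$, and put
\begin{align*}
\Delta(\xi,\theta)=\frac1m\sum_{j=1}^m\big(e^{i\langle\xi,u_j\rangle}-\phi_U(\xi)\big)e^{i\langle\theta,v_j\rangle}.
\end{align*}
With probability at least $1/2$,
\begin{align} \label{second moment}
\frac1m\sum_{j=1}^m|u_j|_2^2\le2\sigma^2,
\end{align}
and on this event
\begin{align*}
|\Delta(\xi,\theta)-\Delta(\xi',\theta')|\le3\sigma|\xi-\xi'|_2+32A\ell\,|\theta-\theta'|_\infty.
\end{align*}
The function $\Delta$ is $2\pi$-periodic in each coordinate of $\theta$, because $v_j\in\Z^d$. So there is a deterministic net $\mathcal N$ of $(\ell/\sigma)B_2^k\times[0,2\pi]^d$, of cardinality at most $(CA\ell e^\ell)^{k+d}$, with the following property. If \eqref{second moment} holds and $|\Delta|\le e^{-\ell}/2$ on $\mathcal N$, then
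\begin{align} \label{uniform}
|\Delta(\xi,\theta)|\le e^{-\ell},\qquad |\xi|_2\le\ell/\sigma,\quad\theta\in\R^d.
\end{align}
Apply Hoeffding's inequality to the real and imaginary parts of $\Delta$. Since $k+d\le2d\ell$ and $m\ge de^{A\ell}/2$,
\begin{align*}
\p\Big(\max_{\mathcal N}|\Delta|>\frac{e^{-\ell}}2\Big)\le4\,\card(\mathcal N)\,e^{-me^{-2\ell}/16}\le4\exp\Big(2d\ell\log(CA\ell e^\ell)-\frac{de^{(A-2)\ell}}{32}\Big).
\end{align*}
If $A$ is large enough, this is less than $1/2$ for all $d,\ell\ge1$. We may thus fix $u_1,\dots,u_m$ for which both \eqref{second moment} and \eqref{uniform} hold.

Let $Y=(u_j,v_j)$, where $j$ is uniform in $\{1,\dots,m\}$. Then (i) follows from \eqref{uniform}. Define
\begin{align*}
I=\big\{j:|u_j|_2^2\le2\sigma^2/\eta\big\},\qquad L=\Big\{\sum_{j\in I}\lambda_j(u_j,v_j):\ \sum_{j\in I}|\lambda_j|^p\le1\Big\}.
\end{align*}
Markov's inequality and \eqref{second moment} give (ii). If $(u,0)\in L$ has coefficients $\lambda$, then $\sum_{j\in I}\lambda_jv_j=0$ and $|u|_2\le\sigma\sqrt{2/\eta}\,|\lambda|_1$. So (iii) follows from \eqref{nsp}.
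\end{proof}

We apply Lemma \ref{lem block} once for each dyadic range of frequencies. At frequency $s\ge\sqrt k$, condition \eqref{decay} requires $\ell$ to be of order $s^2$, but $\sigma$ can be taken of order $k/s$. The bound in (iii) is then proportional to $s^{2a-1}$. This is the source of the transition at $a=1/2$, that is, at $p=2/3$.

\begin{proof}[Proof of Theorem \ref{thm example}]
Put $r=n/k$. If $r<4$, take $X=G$ and $\|x\|=|x|_2/(4\sqrt n)$. Then $\p(\|X\|\le1)\ge15/16$, and the left side of \eqref{gauss small} is at most $\min\{1,(Cs)^n\}\le(Cs)^k$. From now on assume that $r\ge4$.

\smallskip

\noindent{\bf Step 1: Vectors with bounded spectrum.} For $s>0$, let $g(\xi)=(1-2|\xi|_2/s)_+$ on $\R^k$, and let $Z_s$ have density proportional to $|\hat g|^2$. Its characteristic function is a multiple of $g*g$. By this and Plancherel's theorem,
\begin{align} \label{band}
\phi_{Z_s}(\xi)=0\ \text{ for }|\xi|_2\ge s,\qquad \E|Z_s|_2^2=\frac{\int|\nabla g|_2^2}{\int g^2}=\frac{2(k+1)(k+2)}{s^2}\le\frac{12k^2}{s^2}.
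\end{align}

\noindent{\bf Step 2: The scales.} Let $J$ be the largest integer with $4^J\le r$. Put
\begin{align*}
\beta=\frac{2a-1}{a+3/2},\qquad W=\sum_{j=0}^J2^{\beta j},\qquad w_j=\frac{2^{\beta j}}W,
\end{align*}
and for $0\le j\le J$,
\begin{align*}
s_j=2^j\sqrt k,\qquad\sigma_j=\frac{8k}{s_j},\qquad\ell_j=8s_j^2,\qquad d_j=\Big\lceil\frac{w_jn}4\Big\rceil,\qquad\eta_j=\frac{w_j}{100}.
\end{align*}
Let $U_0$ be a standard Gaussian vector in $\R^k$, and let $U_j=Z_{s_{j-1}}$ for $j\ge1$. Then $\E|U_j|_2^2\le\sigma_j^2$, $\ell_j\ge k$ and $\ell_j/\sigma_j\ge s_j$. Let $Y_j$ and $L_j$ be given by Lemma \ref{lem block} for these data.

Since $n\ge4$ and $k\le n/4$, we have $\sum_jd_j\le n/4+J+1\le n-k$. Write $\R^n=\R^k\times\R^{n-k}$, and identify the spaces $\R^{d_j}$ with disjoint blocks of coordinates in $\R^{n-k}$. The first factor $\R^k$ is common to all $j$. With independent summands, define
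\begin{align*}
Y=(Z_{s_J},0)+\sum_{j=0}^JY_j,\qquad L=\Big(\frac{40k}{s_J}B_2^k\times\{0\}\Big)+\sum_{j=0}^JL_j.
\end{align*}
By \eqref{band} and Lemma \ref{lem block}(ii), $\p(Y\in L)\ge0.98$.

\smallskip

\noindent{\bf Step 3: The characteristic function.} We claim that
\begin{align} \label{partial decay}
|\phi_Y(\xi,\theta)|\le e^{-|\xi|_2^2/18},\qquad\xi\in\R^k,\quad\theta\in\R^{n-k}.
\end{align}
If $|\xi|_2\ge s_J$, the left side vanishes by \eqref{band}. If $s_{j-1}\le|\xi|_2\le s_j$ for some $1\le j\le J$, then $\phi_{U_j}(\xi)=0$, so the factor coming from $Y_j$ is at most $e^{-\ell_j}\le e^{-8|\xi|_2^2}$. If $1/2\le|\xi|_2\le s_0$, the factor coming from $Y_0$ is at most
\begin{align*}
e^{-|\xi|_2^2/2}+e^{-8k}\le(1+e^{-7})e^{-|\xi|_2^2/2}\le e^{-|\xi|_2^2/4}.
\end{align*}
Thus $|\phi_Y(\xi,\theta)|\le e^{-|\xi|_2^2/4}$ for all $|\xi|_2\ge1/2$ and all $\theta$.

Now let $0<|\xi|_2<1/2$ and $q=\lfloor1/|\xi|_2\rfloor$, so that $q|\xi|_2\ge1/2$. Apply the inequality $1-\cos qx\le q^2(1-\cos x)$ to the difference of two independent copies of $Y$. This gives
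\begin{align*}
1-|\phi_Y(\xi,\theta)|^2\ge\frac{1-|\phi_Y(q\xi,q\theta)|^2}{q^2}\ge(1-e^{-1/8})|\xi|_2^2\ge\frac{|\xi|_2^2}9,
\end{align*}
and \eqref{partial decay} follows.

\smallskip

\noindent{\bf Step 4: The section.} Suppose that $(u,0)\in L$. The blocks $\R^{d_j}$ are disjoint, so in a representation of $(u,0)$ each summand from $L_j$ has second component $0$. By Lemma \ref{lem block}(iii) and the choice of $\beta$,
\begin{align*}
|u|_2\le\frac{40k}{s_J}+C_p\sqrt k\,r^{-a}\sum_{j=0}^J2^{(2a-1)j}w_j^{-a-1/2}\le80\sqrt{k/r}+C_p\sqrt k\,r^{-a}\,W^{a+3/2}.
\end{align*}
If $a<1/2$, then $W\le C_p$. If $a=1/2$, then $W^{a+3/2}=(J+1)^2\le\log^2(er)$. If $a>1/2$, then $W^{a+3/2}\le C_p2^{(2a-1)J}\le C_pr^{a-1/2}$. In all three cases,
\begin{align} \label{section}
(u,0)\in L\quad\Longrightarrow\quad|u|_2\le\frac{C_p\sqrt k}{\Lambda_p(r)}.
\end{align}

\noindent{\bf Step 5: Normalization.} Let $F$ be the linear span of $L$, and put $L'=L+(B_2^n\cap F^\perp)$. This is the unit ball of a $p$-norm. Since $\R^k\times\{0\}\subseteq F$, the implication \eqref{section} holds for $L'$ as well. Let $G'$ be a standard Gaussian vector in $\{0\}\times\R^{n-k}$, independent of $Y$. Choose $\eps>0$ so small that $\p(\eps G'\in L')\ge0.99$. Let $T(u,v)=(3u,v/\eps)$, and define
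\begin{align*}
X=T(Y+\eps G'),\qquad K=2^{1/p}\,TL'.
\end{align*}
Since $L'+L'\subseteq2^{1/p}L'$, we have $\p(X\in K)\ge0.97$. By \eqref{partial decay},
\begin{align*}
|\phi_X(\xi,\theta)|=|\phi_Y(3\xi,\theta/\eps)|\,e^{-|\theta|_2^2/2}\le e^{-(|\xi|_2^2+|\theta|_2^2)/2},
\end{align*}
which is \eqref{decay}.

Finally, let $t=s\Lambda_p(r)$, and consider a section of $x+tK$ parallel to $\R^k\times\{0\}$. The difference of two of its points lies in $2^{1/p}tK\cap(\R^k\times\{0\})$. By \eqref{section}, the section has Euclidean diameter at most $C_ps\sqrt k$. Since $|\sqrt kB_2^k|\le C^k$, its $\gamma_k$-measure is at most $(C_ps)^k$. Fubini's theorem gives \eqref{gauss small}. The bound on $L_p(n)$ is the case $k=1$, $s=1/(3C_p)$.
\end{proof}

\subsection{Esseen type inequalities and Theorem \ref{thm example}}

Given a quasi-norm, call a functional $\mathcal B$ with values in $[0,\infty]$ a \emph{Fourier bound} if $\p(\|X\|\le1)\le\mathcal B(X)$ for every random vector $X$, and if $\mathcal B(X)\le\mathcal B(X')$ whenever $|\phi_X|\le|\phi_{X'}|$ pointwise. Every valid inequality
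\begin{align*}
\p\big(\|X\|\le1\big)\le\int_{\R^n}|\phi_X|\,d\mu
\end{align*}
defines a Fourier bound, where the measure $\mu$ may depend on $K$ in any way. This covers \eqref{esseen} with any improved constant and any other smoothing kernel. By Plancherel's theorem, every valid estimate by a multiple of an $L_2$ Sobolev norm of the density is also a Fourier bound. An example is \cite[Theorem 2.1]{FGG14} with exponent $2$.

\begin{cor} \label{cor esseen}
Let $0<p<1$ and $\lambda\ge1$. There is $c(p,\lambda)>0$ such that for all sufficiently large $n$ there is a $p$-norm on $\R^n$ with
\begin{align*}
\p\big(\|G\|\le\lambda\big)\le e^{-c(p,\lambda)n},
\end{align*}
for which every Fourier bound satisfies $\mathcal B(G)\ge9/10$.
\end{cor}

\begin{proof}
Let $C_p$ be as in \eqref{gauss small}, and choose $r_0\ge1$ such that $\Lambda_p(r)\ge eC_p\lambda$ for all $r\ge r_0$. For $n\ge r_0$, apply Theorem \ref{thm example} with $k=\lfloor n/r_0\rfloor$. Then $\p(\|G\|\le\lambda)\le e^{-k}\le e^{-n/(2r_0)}$, and $\mathcal B(G)\ge\mathcal B(X)\ge9/10$.
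\end{proof}

\noindent{\bf Norms.} The corollary fails for $p=1$ and large $\lambda$. The least Fourier bound is
\begin{align*}
\mathcal B_*(X)=\sup\big\{\p(\|X'\|\le1):|\phi_{X'}|\le|\phi_X|\big\},
\end{align*}
and Proposition \ref{prop norm} below gives $\mathcal B_*(G)\le e\,\p(\|G\|\le C)^c$ for every norm.

\smallskip

\noindent{\bf The spaces $\ell_p^n$.} The obstruction does not appear in $\ell_p^n$, the example treated in \cite{FGG14}. Indeed, $\exp(-|x|_p^p)$ is the characteristic function of a $p$-stable vector, so \eqref{decay} implies that $\p(|X|_p\le t)\le e\,\E\exp(-|G/t|_p^p)$.

\smallskip

\noindent{\bf Littlewood-Offord sums.} We have not represented $X$ as $\sum_i\delta_ia_i$ with i.i.d. scalars $\delta_i$. Corollary \ref{cor esseen} therefore limits the inequality from which \cite[Theorem 3.1]{FGG14} is derived. It does not exclude improvements of that theorem which use more of the structure of such sums.

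\section{Gaussian comparison estimates} \label{sec upper}

We turn to the optimality of the construction. Here $0<p\le1$, and the parameter $k$ need not be an integer.

\begin{thm} \label{thm upper}
Let $\|\cdot\|$ be a $p$-norm on $\R^n$, let $X$ satisfy \eqref{decay}, and let $1\le k\le n$. If $\p(\|X-x\|\le1)\ge e^{-k}$ for some $x\in\R^n$, then
\begin{align} \label{upper}
\p\Big(\|G\|\le C_p\min\big\{\sqrt{n/k},\ n^{1/p-1}\big\}\Big)\ge e^{-Ck}.
\end{align}
Moreover, $L_p(n)\le C_p\,n^{\min\{1/2,\,1/p-1\}}$.
\end{thm}

Theorems \ref{thm example} and \ref{thm upper} together give \eqref{headline}. They also show that the radius in \eqref{upper} has the optimal order for all $k$ when $p<2/3$, and for bounded $k$ when $p>2/3$. They leave a logarithmic gap at $p=2/3$, and they do not determine the dependence on $k$ for $2/3<p<1$.

Condition \eqref{decay} is invariant under translation, so we may take $x=0$. We use two standard facts. By the Gaussian isoperimetric inequality \cite{LT91}, for compact $S$ and $h>0$,
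\begin{align} \label{isoperimetry}
\gamma_n(S)\ge e^{-h}\quad\Longrightarrow\quad\gamma_n\big(S+\sqrt{2h}\,B_2^n\big)\ge1/2.
\end{align}
By the log-concavity of $\gamma_n$, applied to the sets $y+tK$ and $-y+tK$,
\begin{align} \label{centering}
\gamma_n\big(2^{1/p-1}tK\big)\ge\gamma_n(y+tK),\qquad y\in\R^n,\quad t>0.
\end{align}

The bound $\sqrt{n/k}$ rests on a covering estimate. Its proof is modelled on the translation argument for the dual Sudakov inequality \cite[Chapter 3]{LT91}. Analytic continuation takes the place of the explicit formula for a translated Gaussian density.

\begin{lem}[Covering of Euclidean balls] \label{lem covering}
There is an absolute constant $A\ge1$ such that, under the assumptions of Theorem \ref{thm upper},
\begin{align*}
N\Big(\sqrt h\,B_2^n,\ C_p\sqrt{n/h}\,K\Big)\le e^{Ah},\qquad k\le h\le n.
\end{align*}
\end{lem}

\begin{proof}
Put $R=\sqrt{n/p}$ and $\Psi=|K|^{-1}\,\mathbf 1_{2^{1/p}K}*\mathbf 1_K$. Then $\mathbf 1_K\le\Psi\le\mathbf 1_{3^{1/p}K}$. By Plancherel's theorem and the Cauchy-Schwarz inequality, $\Psi(x)=\int\psi(\xi)e^{i\langle\xi,x\rangle}d\xi$, where
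\begin{align*}
\int_{\R^n}|\psi|\le\Big(\frac{|2^{1/p}K|}{|K|}\Big)^{1/2}\le e^{R^2/2}.
\end{align*}
By \eqref{decay}, the function
\begin{align*}
F(z)=\E\Psi(X-z)=\int_{\R^n}\psi(\xi)\phi_X(\xi)e^{-i\langle\xi,z\rangle}d\xi
\end{align*}
extends to an entire function on $\mathbb C^n$, and $|F(x+iy)|\le e^{(R^2+|y|_2^2)/2}$. On $\R^n$ we have $0\le F\le1$. For a Euclidean unit vector $\theta\in\R^n$, the three lines theorem therefore gives
\begin{align} \label{three lines}
|F(\tau\theta)|\le e^{R|\mathrm{Im}\,\tau|},\qquad\tau\in\mathbb C,\quad|\mathrm{Im}\,\tau|\le R.
\end{align}

Let $z_1,\dots,z_M\in(h/R)B_2^n$ satisfy $\|z_i-z_j\|>6^{1/p}$ for $i\ne j$, and put
\begin{align*}
f(\tau)=\frac1M\sum_{j=1}^MF(\tau z_j).
\end{align*}
We have $f(0)\ge\p(X\in K)\ge e^{-h}$. Since $h/R\le R$, \eqref{three lines} shows that $|f|\le e^h$ in the strip $|\mathrm{Im}\,\tau|\le1$. For real $\tau\ge1$ the sets $\tau z_j+3^{1/p}K$ are disjoint, and so $0\le f(\tau)\le1/M$.

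Let $\omega\in(0,1)$ be the harmonic measure of the slit $[1,2]$, seen from $0$, in the domain $\{|\mathrm{Re}\,\tau|<3,\ |\mathrm{Im}\,\tau|<1\}\setminus[1,2]$. By the two-constant theorem \cite[Chapter 4]{Ran95},
\begin{align*}
e^{-h}\le f(0)\le M^{-\omega}e^{(1-\omega)h}.
\end{align*}
Hence $M\le e^{2h/\omega}$. Taking a maximal separated family, we get $N((h/R)B_2^n,6^{1/p}K)\le e^{2h/\omega}$. It remains to multiply both sets by $R/\sqrt h$.
\end{proof}

The passage from covering numbers to Gaussian measure is in the spirit of Kuelbs and Li \cite{KL93}. The following argument does not need convexity.

\begin{cor} \label{cor sqrt}
Under the assumptions of Theorem \ref{thm upper}, $\gamma_n\big(C_p\sqrt{n/k}\,K\big)\ge e^{-Ck}$.
\end{cor}

\begin{proof}
Put $h_j=2^jk$, and let $J$ be the largest integer with $h_J\le n$. Let $A'=2\sqrt{A+1}$. By Lemma \ref{lem covering}, for $0\le j\le J$ the ball $A'\sqrt{h_j}\,B_2^n$ is covered by at most $e^{Ah_j}$ translates of $\rho_jK$, where $\rho_j=C_p\sqrt{n/h_j}$.

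We show by downward induction on $j$ that some translate $S_j$ of $\rho_jK+\dots+\rho_JK$ satisfies $\gamma_n(S_j)\ge e^{-(A+1)h_j}$. Put $S_{J+1}=\{0\}$. At step $j$ we have
\begin{align*}
\gamma_n\big(S_{j+1}+A'\sqrt{h_j}\,B_2^n\big)\ge1/2.
\end{align*}
For $j=J$ this holds because $A'\sqrt{h_J}\ge\sqrt{2n}$. For $j<J$ it follows from the induction hypothesis and \eqref{isoperimetry}. Thus some translate $S_j$ of $S_{j+1}+\rho_jK$ has measure at least $e^{-Ah_j}/2\ge e^{-(A+1)h_j}$, as required.

The set $S_0$ lies in a translate of $tK$, where $t=(\sum_j\rho_j^p)^{1/p}\le C_p\sqrt{n/k}$. Now apply \eqref{centering}.
\end{proof}

The bound $n^{1/p-1}$ comes from a dimension-free estimate for the convex hull of $K$. It uses the classical bound on the logarithmic integral of a function of exponential type; see \cite{Koo88}.

\begin{lem}[Entropy from Fourier decay] \label{lem entropy}
Let $X$ be a random vector in $\R^m$ satisfying \eqref{decay}, and let $T\subseteq\R^m$ be finite and nonempty. Suppose that the event $\Omega=\{\max_{t\in T}|\langle t,X\rangle|\le M\}$ has probability at least $e^{-\kappa}$, where $\kappa\ge1$. Let $t,t'$ be independent and uniform in $T$, and put $H(\eps)=-\log\p(|t-t'|_2\le\eps)$. Then
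\begin{align*}
\int_0^\infty\Big(\sqrt{H(\eps)}-\sqrt{2\kappa}\Big)_+d\eps\le5M.
\end{align*}
\end{lem}

\begin{proof}
Put $Z(s)=\card(T)^{-1}\sum_{t\in T}e^{is\langle t,X\rangle}$. On $\Omega$, the entire function $f(s)=e^{iMs}Z(s)$ is bounded by $1$ in the upper half-plane, and $f(iy)\ge e^{-2My}$ for $y>0$. By the Poisson-Jensen inequality,
\begin{align*}
-2My\le\log f(iy)\le\frac1\pi\int_{\R}\frac{y\log|Z(s)|}{s^2+y^2}\,ds.
\end{align*}
Divide by $y$ and let $y\to0$, using monotone convergence and $|Z(-s)|=|Z(s)|$. It follows that the nonnegative function $\Phi(s)=\E\big(-\log|Z(s)|^2\,\big|\,\Omega\big)$ satisfies
\begin{align} \label{log integral}
\int_0^\infty\frac{\Phi(s)}{s^2}\,ds\le2\pi M.
\end{align}
On the other hand, by Jensen's inequality and \eqref{decay}, for every $\eps>0$,
\begin{align*}
e^{-\Phi(s)}\le e^\kappa\,\E|Z(s)|^2\le e^\kappa\,\E e^{-s^2|t-t'|_2^2/2}\le e^\kappa\big(e^{-H(\eps)}+e^{-s^2\eps^2/2}\big).
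\end{align*}
Let $\eps(h)$ be the length of the interval $\{\eps>0:H(\eps)\ge h\}$. If $s\,\eps(h)>\sqrt{2h}$, the last inequality gives $\Phi(s)\ge h-\kappa-\log2\ge h-2\kappa$. Integrating over the level sets of $\Phi$, and then using Fubini's theorem,
\begin{align*}
\int_0^\infty\frac{\Phi(s)}{s^2}\,ds\ge\int_{2\kappa}^\infty\frac{\eps(h)}{\sqrt{2h}}\,dh=\sqrt2\int_0^\infty\Big(\sqrt{H(\eps)}-\sqrt{2\kappa}\Big)_+d\eps.
\end{align*}
Combine this with \eqref{log integral} and $\sqrt2\,\pi\le5$.
\end{proof}

Lemma \ref{lem entropy} is efficient for sets on which a group of isometries acts transitively. We reduce to such sets by Liu's lifting to permutation orbits \cite{Liu25}; see also \cite{vH25}. We need two further results. The first is Dudley's inequality \cite{LT91},
\begin{align*}
\E\max_{t\in T}\langle t,G\rangle\le C\int_0^\infty\sqrt{\log N(T,\eps B_2^n)}\,d\eps,
\end{align*}
valid for finite $T\subseteq\R^n$. The second is the duality theorem of Artstein, Milman and Szarek \cite{AMS04}: for every symmetric convex body $L\subseteq\R^n$, with polar $L^\circ$,
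\begin{align} \label{duality}
\log N(B_2^n,CL)\le C\log N(L^\circ,B_2^n).
\end{align}

\begin{prp}[The convex case] \label{prop norm}
Let $K\subseteq\R^n$ be a symmetric convex body, let $X$ satisfy \eqref{decay}, and let $k\ge1$. If $\p(X\in K)\ge e^{-k}$, then $\gamma_n(CK)\ge e^{-Ck}$.
\end{prp}

\begin{proof}
First let $T\subseteq K^\circ$ have all its Euclidean distances larger than $k^{-1/2}$. Then $H(\eps)=\log\card(T)$ for $\eps\le k^{-1/2}$. Lemma \ref{lem entropy}, with $M=1$ and $\kappa=k$, gives $\log\card(T)\le(5+\sqrt2)^2k$. Hence $N(\sqrt kK^\circ,B_2^n)\le e^{Ck}$, and by \eqref{duality},
\begin{align} \label{convex covering}
N\big(\sqrt k\,B_2^n,CK\big)\le e^{Ck}.
\end{align}

Next let $T_0\subseteq K^\circ\cap k^{-1/2}B_2^n$ be finite and nonempty, and let $q$ be a positive integer. Let $\mathbf X$ and $\mathbf G$ be the vectors in $\R^{nq}$ formed by $q$ independent copies of $X$ and of $G$, respectively. Then $\mathbf X$ satisfies \eqref{decay}. Under permutations of the $q$ factors, the set $T_0^q\subseteq\sqrt{q/k}\,B_2^{nq}$ splits into at most $(q+1)^{\card(T_0)}$ orbits.

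Let $T$ be one of these orbits. Lemma \ref{lem entropy} applies to $T$ and $\mathbf X$ with $M=q$ and $\kappa=qk$. By transitivity, each Euclidean ball of radius $\eps$ centered in $T$ contains exactly the proportion $e^{-H(\eps)}$ of $T$. Thus $N(T,2\eps B_2^{nq})\le e^{H(\eps)}$. Also, $H(\eps)=0$ for $\eps\ge2\sqrt{q/k}$. By Dudley's inequality,
\begin{align*}
\E\max_{\mathbf t\in T}\langle\mathbf t,\mathbf G\rangle\le C\int_0^{2\sqrt{q/k}}\sqrt{H(\eps)}\,d\eps\le C\Big(5q+2\sqrt{q/k}\,\sqrt{2qk}\Big)\le Cq.
\end{align*}
The maximum over an orbit is a $\sqrt q$-Lipschitz function of $\mathbf G$. Taking the maximum over all orbits and using Gaussian concentration, we obtain
\begin{align*}
q\,\E\max_{t\in T_0}\langle t,G\rangle=\E\max_{\mathbf t\in T_0^q}\langle\mathbf t,\mathbf G\rangle\le Cq+\sqrt{2q\,\card(T_0)\log(q+1)}.
\end{align*}
Divide by $q$, let $q\to\infty$, and then take the supremum over $T_0$. The result is
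\begin{align*}
\E\sup\big\{\langle t,G\rangle:t\in K^\circ\cap k^{-1/2}B_2^n\big\}\le C.
\end{align*}
This supremum is the norm of $G$ for the unit ball $\conv(K\cup\sqrt kB_2^n)\subseteq K+\sqrt kB_2^n$. By Markov's inequality, $\gamma_n(CK+C\sqrt kB_2^n)\ge1/2$. In view of \eqref{convex covering}, some translate of $CK$ has measure at least $e^{-Ck}$. Now apply \eqref{centering}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm upper}]
By Carath\'eodory's theorem, each $y\in\conv(K)$ is a convex combination $\sum_{j=0}^n\lambda_jx_j$ of points of $K$. Then $\|y\|^p\le\sum_j\lambda_j^p\le(n+1)^{1-p}$, so that
\begin{align*}
K\subseteq\conv(K)\subseteq(n+1)^{1/p-1}K.
\end{align*}
Proposition \ref{prop norm}, applied to $\conv(K)$, gives $\gamma_n(C_pn^{1/p-1}K)\ge e^{-Ck}$. Together with Corollary \ref{cor sqrt}, this proves \eqref{upper}.

For the last assertion, note that $X$ has a density, so we may rescale the $p$-norm to have $\Med\|X\|=1$. By \eqref{upper} with $k=1$, we have $\gamma_n(tK)\ge c$ for $t=C_pn^{\min\{1/2,\,1/p-1\}}$. Let $\theta$ be a Euclidean unit vector. A line parallel to $\theta$ meets $tK$ in a set of Euclidean diameter at most $2^{1/p}t/\|\theta\|$. Hence $c\le\gamma_n(tK)\le2^{1/p}t/\|\theta\|$, which shows that $B_2^n\subseteq C_ptK$. By \eqref{isoperimetry},
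\begin{align*}
\gamma_n(C_ptK)\ge\gamma_n(tK+CB_2^n)\ge1/2,
\end{align*}
and therefore $\Med\|G\|\le C_pt$.
\end{proof}

\end{document}
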